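# Limits of Learning Changes from Clique Counts in Graphon Attachment Network Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In a graphon attachment network, nodes arrive one at a time and connect according to a graphon that may change. Fan, Li, Leng and Wu (2025) locate such changes from the trajectory of a subgraph count. We determine how accurate any method of this kind can be when the subgraph is a clique. Consider $T$ nodes and one change that moves the density of $K_v$ by at least $\kappa$ and lies at least $\Delta$ steps from both ends, with $\kappa$ and $\Delta/T$ below a constant depending on $v$. Put $L=(T^{v-2}/\kappa)^{2/(2v-3)}$. We show that the detection threshold is $\Delta\asymp L$, and that above it the minimax localization error is of order $L$. The lower bounds cover every procedure whose input is the exact number of cliques of every size at every time. The upper bounds hold for any $v$-node subgraph and extend to multiple changes at a logarithmic cost. Consequently, the published guarantee can be improved polynomially for edges and triangles with a constant jump, but it is false as stated for every clique. No other statistic of clique counts can restore it.

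## 1. Introduction

Subgraph counts are a convenient summary of a growing network, since they reduce a graph of changing size to a few time series. Fan et al. (2025) made this the basis of change-point analysis in their Graphon Attachment Network Model (GAN-M). They observed that expected counts are piecewise polynomial in time and designed the WESUM statistic to find the breaks. For a subgraph with $v$ nodes, their Theorem 3.1 states that a jump $\kappa$ in its density is localized with high probability to within a constant multiple of

$$\epsilon_{\rm W}=\big(T^{v-1/2}\sqrt{\log T}/\kappa\big)^{2/(2v+1)},\quad\text{provided}\quad \kappa\Delta^{v+1/2}\gtrsim T^{v-1/2}\log T. \tag{1}$$

Here $\Delta$ is the minimal spacing. They give no lower bound.

We ask how much information the counts contain. Minimax theory is available for piecewise polynomials in independent noise (Yu et al., 2022), for sequences of independent networks (Wang et al., 2021), and for late changes in preferential attachment (Bet et al., 2026; Kaddouri et al., 2024). None of it applies to count trajectories, whose noise is dependent, integer valued and generated by the same graphon as the signal.

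Our answer for cliques is a single length scale,

$$L=\big(T^{v-2}/\kappa\big)^{2/(2v-3)}.$$

For one change, with $\kappa$ and $\Delta/T$ below a constant, $L$ is both the shortest detectable segment and the best localization error, up to constant factors. The table compares it with (1) when $\Delta\asymp T$, omitting logarithms.

| | Stated in (1) | Minimax from clique counts |
|---|---|---|
| Error for edges, small fixed $\kappa$ | $T^{3/5}$ | $1$ |
| Error for triangles, small fixed $\kappa$ | $T^{5/7}$ | $T^{2/3}$ |
| Error for $K_4$, small fixed $\kappa$ | $T^{7/9}$ | $T^{4/5}$ |
| Smallest detectable jump, any clique | $T^{-1}$ | $T^{-1/2}$ |

The first two rows are improvements. The last two show that (1) cannot hold.

The main contribution is the lower bound. We build a graphon out of layers that share no cliques. Some layers steer the expected counts of all clique sizes independently. The others make the counts created by each new node smooth down to the integer scale, even given the whole past.

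Section 2 sets up the problem, Section 3 gives the algorithms and theorems, and Section 4 describes the construction. Section 5 concludes. Further literature and all proofs are in the appendix.

**Notations:** Throughout, $v\ge2$ and $r=v-1$. The constants $c,C>0$, and those in $O(\cdot)$, depend only on $v$ and may change between occurrences. We write $(t)_v=t(t-1)\cdots(t-v+1)$ and $\mathrm e(x)=e^{2\pi ix}$. Total variation distance is $\mathrm{TV}$, and $d_H(p,q)=\|\sqrt p-\sqrt q\|_2$ for discrete laws. The point mass at $y$ is $\langle y\rangle$.

## 2. Problem Setup

**Definition 2.1** (GAN-M; Fan et al., 2025). Let $U_1,\dots,U_T$ be independent and uniform on $[0,1]$. Given these, nodes $i<j$ are joined independently with probability $h_j(U_i,U_j)$, where each $h_j:[0,1]^2\to[0,1]$ is symmetric and measurable and may depend on $T$. The graph $G_t$ is induced on $\{1,\dots,t\}$. For change-points $0=\eta_0<\eta_1<\dots<\eta_{K+1}=T$, we have $h_t=h^{(k)}$ when $\eta_k<t\le\eta_{k+1}$.

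We start from one node and label a change by the last time before it. This shifts the original indexing by one.

### 2.1. Subgraph Counts

Fix a simple graph $H$ with $v$ nodes. Let $N_t$ be the number of injective homomorphisms from $H$ to $G_t$, and let $\mu_k=\hom(H,h^{(k)})$ be the homomorphism density. The jump at $\eta_k$ is $|\mu_k-\mu_{k-1}|$.

Let $\mathcal M_0$ be the class of models with no change. Let $\mathcal M(\kappa,\Delta)$ be the class with exactly one change $\eta\in[\Delta,T-\Delta]$, whose jump is at least $\kappa$. The **clique record** is the array

$$\mathcal C=\{\text{number of copies of }K_j\text{ in }G_t:\ j\ge2,\ t\le T\}.$$

Lemma 2.6 of Fan et al. (2025) identifies the leading coefficient of $\mathbb EN_t$. The next coefficient is also determined by $\mu_k$.

**Lemma 2.2.** *On $\eta_k\le t\le\eta_{k+1}$, the function $\mathbb EN_t-\mu_k(t)_v$ is a polynomial of degree at most $v-2$.*

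Thus $r$ differences remove all influence of earlier graphons on the mean.

### 2.2. Why Not a Regression Lower Bound?

It is tempting to treat the increments of $N_t$ as a polynomial plus Gaussian noise. This can overstate the difficulty, because the observer has every digit of every count. If the network is complete before the change, for instance, one missing edge exposes it. A lower bound must therefore compare the exact laws of integer trajectories. Matching moments or weak limits is not enough.

## 3. Learning Changes at the Optimal Rate

### 3.1. A Local Density Estimator

For integers $s,g\ge1$ with $s+rg\le T$, call $[s,s+rg]$ a *window* of step $g$, and set

$$\hat\mu(s,g)=\frac{\sum_{i=0}^r(-1)^{r-i}\binom ri N_{s+ig}}{v!\,g^r\,\{s+r(g-1)/2\}}.$$

**Lemma 3.1.** *If the window lies in $[\eta_k,\eta_{k+1}]$, then $\mathbb E\hat\mu(s,g)=\mu_k$ and, for $u>0$,*

$$\mathbb P\big(|\hat\mu(s,g)-\mu_k|\ge u\big)\le2\exp\big(-cu^2g^{2v-3}/T^{2v-4}\big).$$

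### 3.2. Algorithms

**Algorithm 1 (one change).** Put $g_*=\lfloor(\Delta-1)/r\rfloor$, $\hat\mu_-=\hat\mu(1,g_*)$ and $\hat\mu_+=\hat\mu(T-rg_*,g_*)$. The test rejects $\mathcal M_0$ if $|\hat\mu_+-\hat\mu_-|>\kappa/2$. To localize, start with $[a,b]=[1,T]$ and repeat the following while $b-a\ge6r$.

1. Let $g$ be the largest power of two with $6rg\le b-a$.
2. Choose a window $[s,s+rg]$ in the middle third of $[a,b]$, with $s$ divisible by $g$.
3. If $\hat\mu(s,g)$ is closer to $\hat\mu_-$ than to $\hat\mu_+$, set $a=s$. Otherwise set $b=s+rg$.

Output $\hat\eta=a$.

**Algorithm 2 (several changes).** Put $w(g)=C_0T^{v-2}g^{3/2-v}\sqrt{\log T}$, with $C_0=C_0(v)$ large. Call $[a,b]$ *consistent* if the intervals $\hat\mu(s,g)\pm w(g)$ have a common point, as we range over windows in $[a,b]$ whose step is a power of two. Set $\hat\eta_0=1$, and let $\hat\eta_{k+1}$ be the largest $b\le T$ for which $[\hat\eta_k,b]$ is consistent. Stop when $\hat\eta_{\hat K+1}=T$.

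Algorithm 2 needs neither $\kappa$ nor $\Delta$, and takes $O(T\log T)$ operations given the counts.

### 3.3. Theoretical Results

**Theorem 3.2** (Lower bounds). *Let $H=K_v$. There is $c>0$ such that the following hold for $0<\kappa\le c$ and integers $1\le\Delta\le cT$.*

*(i) If $\Delta\le cL$, every test based on $\mathcal C$ satisfies*

$$\sup_{\mathcal M_0}\mathbb P(\text{reject})+\sup_{\mathcal M(\kappa,\Delta)}\mathbb P(\text{accept})\ge0.9 .$$

*(ii) Every estimator based on $\mathcal C$ satisfies*

$$\sup_{\mathcal M(\kappa,\Delta)}\mathbb P\big(|\hat\eta-\eta|\ge c\min\{L,T\}\big)\ge0.45 .$$

**Theorem 3.3** (Matching upper bounds). *Let $H$ be any simple graph with $v$ nodes, let $0<\kappa\le1$, and suppose $CL\le\Delta\le T/2$. Both error probabilities of the test in Algorithm 1 are at most $C\exp\{-c(\Delta/L)^{2v-3}\}$. Uniformly over $\mathcal M(\kappa,\Delta)$ and $x>0$,*

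$$\mathbb P(|\hat\eta-\eta|>xL)\le C\exp\big\{-c\min(x,\Delta/L)^{2v-3}\big\}.$$

**Theorem 3.4** (Several changes). *Let $H$ be any simple graph with $v$ nodes, and let $T\ge2$. Suppose every jump is at least $\kappa\in(0,1]$ and every segment has length at least $2\epsilon$, where*

$$\epsilon=C\big(T^{v-2}\sqrt{\log T}/\kappa\big)^{2/(2v-3)}.$$

*With probability at least $1-1/T$, Algorithm 2 gives $\hat K=K$ and $0\le\hat\eta_k-\eta_k\le\epsilon$ for $1\le k\le K$.*

**Corollary 3.5.** *For every clique $H=K_v$, no procedure based on $\mathcal C$ attains the guarantee (1). In particular, Theorem 3.1 of Fan et al. (2025) is false as stated. For $v\ge4$, it fails even with constant $\kappa$ and $\Delta\asymp T$.*

We add three comments.

1. **Sharpness.** Theorems 3.2 and 3.3 match up to constants in their common range. The detection boundary can also be written $\kappa\Delta^{v-3/2}\asymp T^{v-2}$. For cliques, Theorem 3.4 loses at most a factor $\sqrt{\log T}$ in $\kappa$.

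2. **Several subgraphs.** Remark 3.2 of Fan et al. (2025) suggests aggregating subgraphs. In the worst case, pooling all cliques does no better than counting $K_v$ alone.

3. **Source of the discrepancy.** Their Lemma A.5 applies McDiarmid's inequality to the edges given the latent variables. This controls deviations from the conditional mean, whereas the lemma is stated for the unconditional mean. The fluctuation caused by the latent variables is omitted.

## 4. A Least Favourable Example

### 4.1. Layers

A *gadget* is a rule for joining nodes that play distinct *parts* in $\mathbb Z_v=\{0,\dots,v-1\}$. It may use independent uniform marks carried by the nodes. Given a finite list of gadgets, create one *layer* $(\Gamma,\sigma)$ for each gadget $\Gamma$ and each $\sigma\in\mathbb Z_v$.

Each node receives a uniform *type* $a=(a_\ell)$, with one coordinate in $\mathbb Z_v$ per layer, and separate marks for each layer. Let $R$ be the number of types. In layer $(\Gamma,\sigma)$ the node plays part $\sigma+\sum_\ell a_\ell$.

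Two nodes can be joined only if their types differ in exactly one coordinate $\ell$. They are then joined by the rule of layer $\ell$. Encoding the type and marks in one uniform variable gives a graphon with two properties.

* Every clique lies in one layer, and its nodes play distinct parts. Indeed, if $a'$ and $a''$ each differ from $a$ in one coordinate, and these coordinates are different, then $a'$ and $a''$ differ in two. In particular, there is no $K_{v+1}$.
* Each node plays each part of each gadget in exactly one layer. In that layer, exactly one type supplies its possible neighbours in each other part.

### 4.2. Masks and Signals

Our list contains two kinds of gadgets. Parts that are not mentioned are isolated.

**Masks** never change. For $2\le j\le v$, put $d=j-1$. In the gadget $\Gamma_j$, node $i$ has marks $x_i^1,\dots,x_i^d,y_i,\alpha_i,\beta_i$.

* A node $i$ in part $0$ is joined to a node $i'$ in part $k\in\{1,\dots,d\}$ if and only if $y_{i'}\le x_i^k$.
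* For $1\le k<d$, a node $i$ in part $k$ is joined to a node $i'$ in part $k+1$ if and only if $\beta_{i'}\le\alpha_i$.
* All other pairs of distinct parts in $\{1,\dots,d\}$ are completely joined.

We use two groups of masks, each containing $M=4v8^v$ copies of every $\Gamma_j$.

**Signals** carry the change. For $2\le k\le j\le v$, the gadget $\Sigma_{j,k}$ uses parts $0,\dots,j-1$. Before the change, it joins nodes in distinct parts with probability $1/2$. Afterwards, the probability for a pair $e$ of parts is $(1+\delta_e)/2$. Here

$$\delta_{\{0,1\}}=\delta_{j,k},\qquad \delta_{\{0,i\}}=|\delta_{j,k}|\quad(2\le i<k),$$

and $\delta_e=0$ otherwise. The numbers $\delta_{j,k}\in[-1,1]$ are free parameters.

Call the two graphons $h^-$ and $h^+$. The first depends only on $v$. Let $Y_t=(Y_t^{(j)})_{j=2}^v$ count the $j$-cliques whose last node is $t$, so that $(Y_t)_{t\le T}$ determines $\mathcal C$. Write

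$$Y_t=X_t+X_t'+S_t$$

for the contributions of the two mask groups and the signals. We use the norm $\|y\|^2=\sum_j(y^{(j)}/T^{j-1})^2$, and $\mathbb E_0$ denotes expectation with no change.

The first lemma says that the signals can steer each clique size separately.

**Lemma 4.1** (Steering). *For $2\le l\le v$, let $f_l$ be a polynomial of degree at most $l$ with $f_l(1)=f_l'(0)=0$. If all coefficients are at most $c$ in absolute value, there are parameters $\delta_{j,k}$ such that*

$$\hom(K_l,h^+)-\hom(K_l,h^-)=l!\,R^{1-l}f_l(0).$$

*Moreover, if the change occurs at $\eta^*$, then for $t>\eta^*$,*

$$\mathbb ES_t^{(l)}-\mathbb E_0S_t^{(l)}=R^{1-l}\frac{d}{dt}\big[t^lf_l(\eta^*/t)\big]+O(T^{l-2}).$$

The second says that the masks hide essentially everything except these means.

**Lemma 4.2** (Masking). *Fix $T/2\le\eta<T$ and vectors $m_t\in\mathbb Z^{v-1}$ for $\eta<t\le T$. There is a law $Q$ with the following property. For any parameters $\delta_{j,k}$ and any change time $\eta^*\in[\eta,T]$, the law $P$ of $(Y_t)_{t\le T}$ satisfies*

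$$\mathrm{TV}(P,Q)^2\le C\Big(\frac{T-\eta}{T}+\sum_{t>\eta}\|\mathbb ES_t-m_t\|^2\Big).$$

Here $\eta^*=T$ means that no change occurs.

### 4.3. Two Models with Close Clique Records

Let $F(z)=(1-z)^v+vz(1-z)^{v-1}$ and $\lambda=\kappa R^{v-1}/v!$. For integers $T/2\le\eta\le\eta'\le T$, put $\rho=\eta/\eta'$. Apply Lemma 4.1 with

$$f_v(z)=\lambda\{F(\rho z)-F(\rho)z^v\},\qquad f_l=0\quad(l<v).$$

This is allowed for $\kappa\le c$, since $F'(0)=0$. Place the change at $\eta'$, and let $P_{\eta,\eta'}$ be the law of the clique record. The density of $K_v$ jumps by exactly $\kappa$, and the other clique densities do not move.

**Proposition 4.3.** *For $\kappa\le c$ and $\eta<T$,*

$$\mathrm{TV}(P_{\eta,\eta},P_{\eta,\eta'})\le C\Big\{\Big(\frac{T-\eta}T\Big)^{1/2}+\Big(\frac{\eta'-\eta}{L}\Big)^{v-3/2}\Big\}.$$

The first model changes at $\eta$, with an effect that grows as slowly as Lemma 2.2 permits. The second changes at $\eta'$ and immediately catches up. The lower bound of Yu et al. (2022) uses the same pairing of a smooth and an abrupt break.

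## 5. Summary

For a single change with $\kappa$ and $\Delta/T$ below a constant, clique counts give detection and localization at the scale $(T^{v-2}/\kappa)^{2/(2v-3)}$, and at no smaller scale.

The lower bound is a worst-case statement with very large constants. It does not restrict procedures that read the adjacency matrix. It also does not cover other subgraphs, such as four-cycles, whose copies can cross between layers. Whether Theorem 3.3 is sharp for those subgraphs is left open.

## References

Berkowitz, R. A local limit theorem for cliques in $G(n,p)$. arXiv:1811.03527, 2018.

Bet, G., Bogerd, K., Castro, R. M., and van der Hofstad, R. Detecting a late changepoint in the preferential attachment model. *Bernoulli*, 32, 2026.

Bhattacharya, B. B., Chatterjee, A., and Janson, S. Fluctuations of subgraph counts in graphon based random graphs. *Combinatorics, Probability and Computing*, 32, 2023.

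Bobkov, S. G., Chistyakov, G. P., and Götze, F. Fisher information and the central limit theorem. *Probability Theory and Related Fields*, 159, 2014.

Cohen Antonir, A., Hoshen, I., and Zhukovskii, M. A local central limit theorem for clique counts in sparse random graphs. arXiv:2608.16882, 2026.

Dan, S. Two-sample testing for random graphs without vertex correspondence. arXiv:2610.07503, 2026.

Fan, X., Li, B., Leng, C., and Wu, W. Learning changes in graphon attachment network models. *ICML*, PMLR 267:15779–15803, 2025.

Frick, K., Munk, A., and Sieling, H. Multiscale change point inference. *Journal of the Royal Statistical Society B*, 76, 2014.

Gilmer, J. and Kopparty, S. A local central limit theorem for triangles in a random graph. *Random Structures & Algorithms*, 48, 2016.

Glaeser, G. Racine carrée d'une fonction différentiable. *Annales de l'Institut Fourier*, 13, 1963.

Jayram, T. S. Hellinger strikes back: a note on the multi-party information complexity of AND. *APPROX-RANDOM*, 2009.

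Kaddouri, I., Naulet, Z., and Gassiat, É. On the impossibility of detecting a late change-point in the preferential attachment random graph model. arXiv:2407.18685, 2024.

Sah, A. and Sawhney, M. Local limit theorems for subgraph counts. *Journal of the London Mathematical Society*, 105, 2022.

Wang, D., Yu, Y., and Rinaldo, A. Optimal change point detection and localization in sparse dynamic networks. *Annals of Statistics*, 49, 2021.

Yu, Y., Chatterjee, S., and Xu, H. Localising change points in piecewise polynomials of general degrees. *Electronic Journal of Statistics*, 16, 2022.

## A. Appendix

### A.1. Broader literature

The scale $L$ has the form of the rate of Yu et al. (2022) for a break of order $v-2$. Here both the order and the noise level have to be derived from the network. Bhattacharya et al. (2023) describe the fluctuations of counts in static graphon models. Dan (2026) shows that finitely many tree counts can have no power in two-sample testing. Algorithm 2 follows the multiscale constraint principle of Frick et al. (2014).

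Gilmer and Kopparty (2016), Berkowitz (2018), Sah and Sawhney (2022) and Cohen Antonir et al. (2026) prove local limit theorems for counts in $G(n,p)$. We borrow Fourier inversion and decoupling from this line of work, but we need a joint estimate for one node, conditional on the past.

Obtaining bounded Fisher information by convolution is an idea found in Bobkov et al. (2014). Lemma A.3 rests on a discrete form of Glaeser's (1963) inequality. Lemma A.4 is a form of the Hellinger chain rule (Jayram, 2009), proved here for completeness.

### A.2. Proofs

We use the standard bounded differences inequalities. If changing the $i$th of several independent inputs moves $f$ by at most $c_i$, then $\operatorname{Var}f\le\sum c_i^2$ and $\mathbb P(|f-\mathbb Ef|\ge u)\le2\exp(-2u^2/\sum c_i^2)$. Edges are generated by independent uniform variables, one for each pair of nodes.

**Proof of Lemma 2.2.** Classify the $(t)_v$ injections by the set $A\subseteq V(H)$ mapped into $\{1,\dots,\eta_k\}$. If $|A|\le1$, every edge uses $h^{(k)}$, so the injection is a homomorphism with probability $\mu_k$. In general, this probability does not depend on where $V(H)\setminus A$ is placed in $(\eta_k,t]$. Hence

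$$\mathbb EN_t-\mu_k(t)_v=\sum_{|A|\ge2}c_A\,(t-\eta_k)_{v-|A|},$$

with $c_A$ independent of $t$. ∎

**Proof of Lemma 3.1.** The $r$th forward difference of step $g$ annihilates polynomials of degree at most $v-2$. At $s$, it sends $(t)_v=t^v-\binom v2t^{r}+\cdots$ to $v!\,g^r\{s+rg/2-r/2\}$. Lemma 2.2 now gives unbiasedness.

Put $n=s+rg$. The numerator equals $\sum_{s<t\le n}b_t(N_t-N_{t-1})$ with $|b_t|\le2^r$. Take as the $i$th input $U_i$ together with the uniforms for the pairs $\{i',i\}$, $i'<i$.

Changing this input moves the $i$th increment by at most $vn^{v-1}$. It moves each later increment by at most $v^2n^{v-2}$ and leaves earlier ones fixed. Therefore

$$\sum_i c_i^2\le C\big(gn^{2v-2}+n\,g^2n^{2v-4}\big)\le Cgn^{2v-2}.$$

The denominator is at least $g^rn$, and $n\le T$. The tail bound follows. ∎

**Proof of Theorem 3.2.** Choose $c_1\le1/4$ so that the bound in Proposition 4.3 is at most $0.1$ whenever $T-\eta\le2c_1T$ and $\eta'-\eta\le c_1L$. Take $c\le c_1/4$ small enough that the proposition applies and that $\kappa\le c$ implies $c_1L\ge1$. The assumption $1\le\Delta\le cT$ gives $c_1T\ge1$.

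For (i), take $\eta=T-\Delta$ and $\eta'=T$. The two models lie in $\mathcal M(\kappa,\Delta)$ and $\mathcal M_0$, and their records are within total variation distance $0.1$.

For (ii), take $\eta'=T-\Delta$ and $\eta=\eta'-D$, where $D=\lfloor c_1\min\{L,T\}\rfloor$. Both models lie in $\mathcal M(\kappa,\Delta)$. The events $|\hat\eta-\eta|<D/2$ and $|\hat\eta-\eta'|<D/2$ are disjoint, so one has probability at most $0.55$ under its own model. Finally, $D/2\ge c\min\{L,T\}$. ∎

**Proof of Theorem 3.3.** Call a window inside a segment *accurate* if its estimation error is less than $\kappa/4$. By Lemma 3.1, a window of step $g$ is inaccurate with probability at most $2\exp\{-c(g/L)^{2v-3}\}$. The test is correct when both end windows are accurate, and $g_*\ge c\Delta$. This proves the first claim.

For localization, we may assume $x\ge12r$. Put $g_0=xL/(12r)$. Consider all windows that lie inside a segment and satisfy three conditions: the step $g\ge g_0$ is a power of two, $g$ divides $s$, and $|s-\eta|\le12rg$. There are $O(1)$ for each $g$. These and the two end windows are therefore all accurate, except with the stated probability.

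Work on that event. Suppose $\eta\in[a,b]$ and the current step is $g\ge g_0$. If the chosen window contains $\eta$, either update retains $\eta$. Otherwise it is one of the accurate windows, because $b-a<12rg$. The comparison then identifies its segment correctly, and $\eta$ is again retained.

The intervals are nested and shrink geometrically. When $g$ first drops below $g_0$, or the loop ends, the current interval contains $\eta$ and has length less than $xL$. ∎

**Proof of Theorem 3.4.** For large $C_0$, Lemma 3.1 and a union bound show that, with probability at least $1-1/T$, every window inside a segment has error at most $w(g)$. Let $g$ be the least power of two with $w(g)<\kappa/4$. Then $\epsilon_0=rg\le\epsilon$.

Suppose $\eta_k\le\hat\eta_k\le\eta_k+\epsilon_0$, as holds for $k=0$. The interval $[\hat\eta_k,\eta_{k+1}]$ is consistent, so $\hat\eta_{k+1}\ge\eta_{k+1}$. If $k=K$, the algorithm stops.

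Otherwise, $[\hat\eta_k,\eta_{k+1}+\epsilon_0]$ contains the two windows of step $g$ that meet at $\eta_{k+1}$. Their confidence intervals are disjoint. Hence $\hat\eta_{k+1}<\eta_{k+1}+\epsilon_0$, which completes the induction. ∎

**Proof of Corollary 3.5.** Take $\Delta=\lfloor cT\rfloor$ and $\kappa=T^{-3/4}$. For large $T$, the condition in (1) holds with any constant. Moreover, $\epsilon_{\rm W}=o(T)$ and $L\ge T$. By Theorem 3.2(ii), the error is at least $cT$ with probability at least $0.45$.

For $v\ge4$, take instead $\kappa=c$. Then $\epsilon_{\rm W}=o(L)$ and $L=o(T)$, since

$$\frac{2v-1}{2v+1}<\frac{2v-4}{2v-3}<1.$$

In each case, the threshold $\tau=T^{v-1/2}\log T$ satisfies condition (ii) of the cited theorem under both of our models. With this threshold, the WESUM procedure is a function of $\mathcal C$. ∎

**Proof of Lemma 4.1.** For a signal gadget $\Sigma$, a set $I$ of $l$ of its active parts, and $J\subseteq I$, put

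$$\pi_\Sigma(I,J)=2^{-\binom l2}\Big(\prod_{e\subseteq I,\ e\cap J\ne\emptyset}(1+\delta_e)-1\Big).$$

This is the change in the probability of a clique on parts $I$ when exactly the nodes in parts $J$ arrive after $\eta^*$. Define

$$\tilde f_l(z)=\sum_\Sigma\sum_{|I|=l}\sum_{J\subseteq I}\pi_\Sigma(I,J)(1-z)^{|J|}z^{l-|J|}.$$

We first check the two formulas with $\tilde f_l$ in place of $f_l$. Node $t$ plays each part $b\in J$ in one layer of $\Sigma$. The other nodes can be chosen in

$$(t-\eta^*)^{|J|-1}(\eta^*)^{l-|J|}+O(T^{l-2})$$

ways, and have the required types with probability $R^{1-l}$. Summing over $b$ gives a factor $|J|$, and hence the derivative formula. This calculation also shows that $\mathbb E(S_t\mid\text{type of }t)$ is constant.

For the density formula, a gadget has $v$ layers. Each layer splits the types into $R/v$ sets that agree outside its coordinate. In each set, $l$ labelled random nodes occupy the parts $I$ with probability $l!R^{-l}$. The total change is $l!R^{1-l}\tilde f_l(0)$.

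It remains to arrange $\tilde f_l=f_l$. We have $\pi_\Sigma(I,\emptyset)=0$ and $\pi_\Sigma(I,I\setminus\{b\})=\pi_\Sigma(I,I)$. Hence $\tilde f_l(1)=\tilde f_l'(0)=0$, and only the coefficients of $z^2,\dots,z^l$ need to be matched.

The gadget $\Sigma_{j,k}$ contributes nothing to $\tilde f_l$ for $l>j$. Its contribution to $\tilde f_j$ is

$$2^{-\binom j2}\Big[(1-z)\prod_{i=1}^{k-1}(1+\delta_{\{0,i\}})+z\prod_{i=1}^{k-1}\big(1+\delta_{\{0,i\}}(1-z)\big)-1\Big].$$

This has degree at most $k$. Its $z^k$ coefficient is $2^{-\binom j2}(-1)^{k-1}\delta_{j,k}|\delta_{j,k}|^{k-2}$, which is a homeomorphism of $\mathbb R$ as a function of $\delta_{j,k}$.

Go through the pairs $(j,k)$ in decreasing lexicographic order, choosing $\delta_{j,k}$ to match the $z^k$ coefficient of $f_j$. Later choices do not disturb earlier matches. The solution is continuous in the targets and vanishes when they do. It therefore lies in $[-1,1]$ for small targets. ∎

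**Proof of Lemma 4.2.** Let $\mathbf a$ be the types of all $T$ nodes. Let $\mathcal F_t$ be generated by $\mathbf a$ and the marks and edges of $G_t$. Given $\mathbf a$, different layers are independent.

Call $\mathbf a$ *balanced* if every type occurs at least $T/(4R)$ times among the first $\eta$ nodes. By Chebyshev's inequality, this fails with probability $O(1/T)$.

For $t>\eta$, let $p_t,p_t',s_t$ be the conditional laws of $X_t,X_t',S_t$ given $\mathcal F_{t-1}$. The conditional law of $Y_t$ is $p_t*p_t'*s_t$. Put

$$\bar p_t=\mathbb E(p_t\mid\mathbf a),\qquad\bar p_t'=\mathbb E(p_t'\mid\mathbf a),\qquad q_t=\bar p_t*\bar p_t'*\langle m_t\rangle.$$

To define $Q$, generate $\mathcal F_\eta$, whose law is the same in all the models. Then draw $Y_t\sim q_t$ for $t>\eta$, independently given $\mathcal F_\eta$.

**Step 1: smoothness.** For a law $p$ on $\mathbb Z^{v-1}$, with coordinate vectors $e_2,\dots,e_v$, define

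$$\mathcal I(p)=\sum_jT^{2j-2}d_H^2(p,p*\langle e_j\rangle).$$

The triangle and Cauchy–Schwarz inequalities give $d_H^2(p*\langle y\rangle,p*\langle y'\rangle)\le\mathcal I(p)\|y-y'\|^2$. Since $d_H^2$ is jointly convex, $\mathcal I$ is convex, and any coupling $(Z,Z')$ of laws $\nu,\nu'$ gives

$$d_H^2(p*\nu,p*\nu')\le\mathcal I(p)\,\mathbb E\|Z-Z'\|^2.\tag{2}$$

The characteristic function $\hat p_t$ is a product over layers. For each $j$, node $t$ plays part $0$ of $\Gamma_j$ in $M$ of these layers. Apply Lemma A.2 to those layers, and bound the other factors by one. For balanced $\mathbf a$, independence gives

$$\mathbb E\big(|\hat p_t(\theta)|\mid\mathbf a\big)\le C\prod_j(1+T^{j-1}|\theta_j|)^{-4}.$$

Lemma A.3 and the substitution $u_j=T^{j-1}\theta_j$ yield $\mathbb E(\mathcal I(p_t)\mid\mathbf a)\le C$. The same holds for $p_t'$, so $\mathcal I(\bar p_t')\le C$ by convexity.

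**Step 2: coupling.** Define $\tilde X_t$ and $\tilde X_t'$ by resampling the marks of all earlier nodes, keeping $\mathbf a$ and the marks of $t$. Given $\mathcal F_{t-1}$, their laws are $\bar p_t$ and $\bar p_t'$.

One earlier node lies in at most $T^{j-2}$ of the $j$-cliques ending at $t$. Apply the variance bound given $\mathbf a$ and the marks of $t$ to obtain

$$\mathbb E\|X_t-\tilde X_t\|^2+\mathbb E\|X_t'-\tilde X_t'\|^2\le C/T.$$

For $S_t$, condition on the type of $t$. Take as the $i$th input the type of $i$ and the uniforms for its pairs with earlier nodes and with $t$. The conditional mean is constant, as shown in the proof of Lemma 4.1. Thus $\mathbb E\|S_t-\mathbb ES_t\|^2\le C/T$.

**Step 3: comparison.** Pass from $p_t*p_t'*s_t$ to $q_t$ through $p_t*\bar p_t'*\langle m_t\rangle$. Using (2) twice,

$$\begin{aligned}d_H^2(p_t*p_t'*s_t,q_t)\le{}&2\mathcal I(p_t)\,\mathbb E\big(\|X_t'-\tilde X_t'+S_t-m_t\|^2\mid\mathcal F_{t-1}\big)\\&+2\mathcal I(\bar p_t')\,\mathbb E\big(\|X_t-\tilde X_t\|^2\mid\mathcal F_{t-1}\big).\end{aligned}$$

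The two factors in the first term involve different layers, so they are independent given $\mathbf a$. By Steps 1 and 2,

$$\mathbb E\big[d_H^2(p_t*p_t'*s_t,q_t);\ \mathbf a\text{ balanced}\big]\le C\big(1/T+\|\mathbb ES_t-m_t\|^2\big).$$

Apply Lemma A.4 conditionally on $\mathcal F_\eta$, and average using Jensen's inequality. Unbalanced types add $O(1/T)$ to the total variation, which the stated bound absorbs. ∎

**Proof of Proposition 4.3.** Put $\Pi(t)=t^vF(\eta/t)=(t-\eta)^v+v\eta(t-\eta)^{v-1}$. Under $P_{\eta,\eta'}$,

$$t^vf_v(\eta'/t)=\lambda\Pi(t)-\lambda F(\rho)(\eta')^v.$$

The derivative in $t$ does not depend on $\eta'$. By Lemma 4.1, the two values of $\mathbb ES_t$ are therefore within $C/T$ in norm for $t>\eta'$.

For $\eta<t\le\eta'$, only the first model has changed. Since $0\le\Pi'(t)\le v^2T(t-\eta)^{v-2}$, the two means are within

$$C\kappa\{(t-\eta)/T\}^{v-2}+C/T.$$

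Let $m_t$ be the coordinatewise rounding of $\mathbb ES_t$ under $P_{\eta,\eta'}$, which has error at most $C/T$ in norm. Apply Lemma 4.2 to both models with the same $Q$. The result follows from the triangle inequality and

$$\kappa^2\sum_{\eta<t\le\eta'}\Big(\frac{t-\eta}T\Big)^{2v-4}\le\Big(\frac{\eta'-\eta}L\Big)^{2v-3}.\qquad∎$$

### A.3. Lemmas

**Lemma A.1.** *Let $1\le d<v$. Let $V_1,\dots,V_d$ be disjoint sets of sizes $n_k\ge1$, whose elements have independent uniform marks $\alpha_i,\beta_i$. Let $Z(x)$ count the tuples in $V_1\times\dots\times V_d$ with $\beta_{i_1}\le x$ and $\beta_{i_{k+1}}\le\alpha_{i_k}$ for all $k<d$. Put*

$$\chi(\theta)=\int_0^1\mathrm e(\theta Z(x))\,dx,\qquad n_*=\min_kn_k,\qquad\gamma_d=4^{1-d}.$$

*For $0<|\theta|\le1/2$,*

$$\mathbb E|\chi(\theta)|^2\le C\big\{(|\theta|n_1\cdots n_d)^{-\gamma_d}+n_*^{-\gamma_d}\big\}.$$

*Proof.* Assume $\theta>0$. Let $\tilde Z,\tilde\chi$ be the corresponding objects for $V_2,\dots,V_d$, with $\tilde Z=1$ if $d=1$. Then

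$$Z(x)=\sum_{i\in V_1}\mathbf 1\{\beta_i\le x\}\tilde Z(\alpha_i).$$

Condition on the marks outside $V_1$, and put $\zeta=1-\tilde\chi(\theta)$. For $x<x'$, the conditional mean of $\mathrm e(\theta(Z(x')-Z(x)))$ is $(1-(x'-x)\zeta)^{n_1}$. Since $|1-u\zeta|\le1$ on $[0,1]$, integration by parts gives

$$\mathbb E\big(|\chi(\theta)|^2\mid\tilde Z\big)=2\operatorname{Re}\int_0^1(1-u)(1-u\zeta)^{n_1}du\le\frac4{n_1|\zeta|}.\tag{3}$$

For $d=1$, we have $|\zeta|\ge4\theta$, which proves the claim. Proceed by induction, with $d\ge2$ and $n=n_2\cdots n_d$. We may assume $n_*\ge16$.

*Case 1: $\theta n\le1/4$.* Here $\theta\tilde Z\in[0,1/4]$, so $|\zeta|\ge\operatorname{Im}\tilde\chi(\theta)\ge4\theta\int\tilde Z$. The integral has mean $2^{1-d}n$ and variance at most $dn^2/n_*$. It is therefore at least $2^{-d}n$, except with probability $C/n_*$. By (3),

$$\mathbb E|\chi(\theta)|^2\le C/(\theta n_1n)+C/n_*.$$

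This suffices, because $|\chi|\le1$.

*Case 2: $\theta n>1/4$.* Let $b=\lceil n_*^{1/4}/(\theta n)\rceil\le5n_*^{1/4}$. Either $b=1$ or $b\theta\le2n_*^{1/4}/n\le1/4$, so $b\theta\le1/2$ in both cases. Also $b\theta n\ge n_*^{1/4}$.

By induction and Markov's inequality, $|\tilde\chi(b\theta)|\le1/2$ except with probability $Cn_*^{-\gamma_d}$. When this holds, the inequality $1-\cos(bu)\le b^2(1-\cos u)$ gives

$$|\zeta|\ge1-\operatorname{Re}\tilde\chi(\theta)\ge\frac1{2b^2}\ge\frac1{50\sqrt{n_*}}.$$

The bound (3) is then at most $200n_*^{-1/2}$. ∎

**Lemma A.2.** *Fix balanced types and $t>\eta$. Consider a layer of $\Gamma_j$ in which $t$ plays part $0$. Let $\varphi$ be the characteristic function, given $\mathcal F_{t-1}$, of that layer's contribution to $Y_t$. For $\theta\in[-1/2,1/2]^{v-1}$,*

$$\mathbb E\big(|\varphi(\theta)|\mid\mathbf a\big)\le C(1+T^{j-1}|\theta_j|)^{-1/(v8^v)}.$$

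*Proof.* Put $d=j-1$ and $\Lambda=T^d|\theta_j|$. We may assume $\Lambda\ge1$. Let $V_k$ be the earlier nodes of the type that supplies part $k$. Then $T/(4R)\le|V_k|\le T$.

Given the past, the phase $\Psi$, which is the inner product of $\theta$ with the layer's contribution, depends only on the marks $x^1,\dots,x^d$ of node $t$. Let $\partial_k$ denote the difference between two independent copies of $x^k$. Applying Cauchy–Schwarz $d$ times gives the box-norm inequality

$$|\varphi(\theta)|^{2^d}\le\mathbb E_x\,\mathrm e(\partial_1\cdots\partial_d\Psi).$$

A clique with fewer than $j$ nodes misses some part $k\ge1$, so $\partial_k$ removes its contribution. Only $j$-cliques remain.

For $k\ge2$, let $V_k^*$ consist of the nodes in $V_k$ whose $y$ mark lies between the two copies of $x^k$. Then $\partial_2\cdots\partial_d\Psi=\pm\theta_jZ(x^1)$, with a sign independent of $x^1$. Here $Z$ is the count in Lemma A.1 for $V_1,V_2^*,\dots,V_d^*$, with $y$ in place of $\beta$ on $V_1$. The sets $V_k^*$ are independent of the marks used by $Z$. Consequently, given $\mathbf a$,

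$$\mathbb E|\varphi(\theta)|^{2^d}\le\mathbb E|\chi(\theta_j)|^2.$$

Put $\xi=\Lambda^{-1/(2d)}\ge T^{-1/2}$. By symmetry of the ranks of independent uniforms, $|V_k^*|$ takes each value with probability at most $2/(|V_k|+2)$. Thus $|V_k^*|\ge\xi|V_k|$ for every $k\ge2$, except with probability $C\xi$.

On that event, $|\theta_j|$ times the product of the $d$ set sizes is at least $c\Lambda^{1/2}$. The smallest size is at least $cT^{1/2}\ge c\Lambda^{1/(2d)}$. Lemma A.1 gives

$$\mathbb E|\varphi(\theta)|^{2^d}\le C\Lambda^{-\gamma_d/(2d)}.$$

Finish with Jensen's inequality and $\gamma_d/(2^{d+1}d)\ge1/(v8^v)$. ∎

The exponent does not depend on $R$, so the choice of $M$ in Section 4.2 is not circular.

**Lemma A.3.** *If $p$ is supported on $\prod_{j=2}^v\{0,\dots,T^{j-1}\}$, then*

$$\mathcal I(p)\le C\Big(\prod_jT^{j-1}\Big)\int_{[-1/2,1/2]^{v-1}}\sum_j(T^{j-1}\theta_j)^2\,|\hat p(\theta)|\,d\theta.$$

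*Proof.* Suppose $u:\mathbb Z\to[0,\infty)$ has second differences bounded by $A>0$ in absolute value. We claim that neighbouring values of $\sqrt u$ differ by at most $\sqrt A$.

By translation and reflection, it suffices to treat $b=u(1)-u(0)\ge0$. For every integer $n\ge1$,

$$0\le u(-n)\le u(0)-nb+An^2.$$

Taking $n=\lfloor\sqrt{u(0)/A}\rfloor+1$ gives $b\le2\sqrt{Au(0)}+A$. Hence $u(1)\le(\sqrt{u(0)}+\sqrt A)^2$, as claimed.

By Fourier inversion, the second differences of $p$ in direction $j$ are bounded by $A_j=4\pi^2\int\theta_j^2|\hat p|$. Therefore $d_H^2(p,p*\langle e_j\rangle)\le2|\operatorname{supp}p|\,A_j$. Multiply by $T^{2j-2}$ and sum over $j$. ∎

**Lemma A.4.** *Let $Y_1,\dots,Y_n$ be discrete and adapted to a filtration, with joint law $P$. Let $p_t$ be the conditional law of $Y_t$ given the preceding $\sigma$-field. For deterministic laws $q_t$,*

$$\mathrm{TV}\Big(P,\bigotimes_tq_t\Big)\le9\sqrt\Xi,\qquad\Xi=\sum_t\mathbb E\,d_H^2(p_t,q_t).$$

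*Proof.* Assume $\Xi\le1$. By convexity, passing to the filtration generated by the $Y_t$ does not increase $\Xi$, so use that filtration.

Put $W_t=\sqrt{q_t(Y_t)/p_t(Y_t)}-1$. Its conditional mean is $-d_H^2(p_t,q_t)/2$, and its conditional second moment is at most $d_H^2(p_t,q_t)$. By orthogonality of martingale increments and Markov's inequality,

$$\mathbb E\Big|\sum_tW_t\Big|\le\frac\Xi2+\sqrt\Xi,\qquad\mathbb E\sum_tW_t^2\le\Xi,\qquad\mathbb P\Big(\min_tW_t<-\tfrac12\Big)\le4\Xi.$$

The total variation distance equals $\mathbb E\big(1-\prod_t(1+W_t)^2\big)_+$. Use $\log(1+w)\ge w-w^2$ for $w\ge-1/2$, together with $(1-e^u)_+\le(-u)_+$. The distance is then at most

$$4\Xi+2\big(\Xi/2+\sqrt\Xi\big)+2\Xi\le9\sqrt\Xi.\qquad∎$$
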